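\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T^d}
\newcommand{\sK}{\mathsf K}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sL}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Context-length thresholds for L\'evy diffusion\\ in deep fractional attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional neural attention (FNA) replaces the softmax by a power-law kernel, so that a deep network should spread its tokens by L\'evy diffusion. This behavior has been derived only formally, for a continuum of tokens. Here we prove it for finite networks and determine how long the context must be. We consider $n$ independent tokens on a $d$-dimensional torus and a kernel of order $1<\alpha<2$ and bandwidth $h$. If the kernel is rounded at the origin by any fixed amount, the residual network converges to the fractional heat equation as soon as the number of neighbors $nh^d$ exceeds a power of $\log(1/h)$. For the unrounded kernel with $\alpha>1+1/d$, an extra factor $h^{-\alpha d/(d+1)}$ suffices. Conversely, at continuous depth the limit fails for every nonuniform smooth positive density when $nh^d$ stays bounded. For rounded kernels the threshold is therefore sharp up to logarithms. At still smaller bandwidths we prove that the same dynamics follow a different, nonlinear law, the porous medium equation with fractional pressure. Whether FNA performs L\'evy diffusion thus depends on the context length as well as on the tail of its kernel.
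\end{abstract}

A deep Transformer can be read as a particle system, with tokens as particles and depth as time \cite{Sander,Geshkovski}. When attention is localized, formal expansions turn this system into the heat equation \cite{Sander,Bruno}. Such expansions are hard to justify. The particles receive no noise, their velocity is a ratio of two kernel sums, and the number of layers diverges as the bandwidth shrinks. The same difficulty is familiar from the diffusion-velocity method of Degond and Mustieles \cite{DM}. Agazzi, Bruno, Pasqualotto and Rigollet recently overcame it for the Bessel kernel, for a continuum of tokens on closed manifolds and for finitely many tokens on the circle \cite{Agazzi}.

Qu, Ly and Gong introduced fractional neural attention (FNA) to replace this Brownian picture by a multiscale one \cite{Qu}. They computed the generator of one layer at a fixed smooth token density and formally obtained the fractional heat equation for a stack of layers. They left open how the bandwidth should scale with the sequence length. The two issues are linked. After the first layer the tokens are no longer independent, and every later attention matrix is built from a configuration that the network has itself produced. Consistency of one layer does not show that these configurations continue to resolve the kernel.

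In this study, we prove that a finite FNA network solves the fractional heat equation when the context is long enough. The result allows unit residual steps and uses no added noise. It also identifies the map computed by the network, which converges in Lipschitz norm to a smooth flow. The population of tokens therefore diffuses like a L\'evy process although no token makes a long jump.

We then show that a long context is necessary. With boundedly many neighbors, row normalization slows every configuration of bounded density by a definite factor, which rules out the fractional heat equation. With far fewer neighbors the tokens follow a nonlinear equation on a longer time scale.

\section*{Theoretical framework of deep fractional attention}

\subsection*{Attention layers as a particle system.}
Fix $d\ge2$, $1<\alpha<2$ and $a\ge0$. Let $K$ be the probability density on $\R^d$ with
\begin{equation}
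K(z)\propto\big(1+\sqrt{a^2+|z|^2}\big)^{-(d+\alpha)},
\qquad K_h=h^{-d}K(\cdot/h),\qquad \eps=h^\alpha .
\end{equation}
The case $a=0$ is the kernel of ref.~\cite{Qu}. A positive $a$ rounds its cusp at the origin. It results from offsetting queries and keys by $ah$ in one extra coordinate.

Tokens live on $\T=\R^d/\Z^d$. Measures on $\T$ are identified with their periodic extensions, so each token attends to all tokens, itself included, and to their periodic copies. Define
\begin{equation}
\sK\mu=K_h*\mu,\qquad \sJ\mu=\eps^{-1}(zK_h)*\mu,\qquad v[\mu]=\frac{\sJ\mu}{\sK\mu}.
\end{equation}
Let $\mu_l=n^{-1}\sum_i\delta_{x_i^l}$, and let $A^l_{ij}\propto K_h(x_i^l-x_j^l)$ be the row-normalized weights, with $j$ running over all copies. A layer with residual weight $\beta\in(0,1]$ is
\begin{equation}\label{eq:layer}
x_i^{l+1}=x_i^l+\beta\Big(x_i^l-\sum_jA_{ij}^lx_j^l\Big)=x_i^l+\tau v[\mu_l](x_i^l),\qquad \tau=\beta\eps .
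\end{equation}
This is an Euler step of the recentered field of ref.~\cite[Appendix A]{Qu}, with identity queries and keys and value matrix $-I$. We put $t_l=l\tau$. The map computed by the first $l$ layers is given by $F_0=\mathrm{id}$ and $F_{l+1}=(\mathrm{id}+\tau v[\mu_l])\circ F_l$. Letting $\beta\to0$ gives the \emph{continuous-depth} model
\begin{equation}\label{eq:ode}
\dot x_i=v[\mu_t](x_i).
\end{equation}

\begin{assumption}[tokens]\label{ass:tokens}
The input tokens are independent samples from a smooth, strictly positive density $\rho_0$ on $\T$.
\end{assumption}

\subsection*{Fractional diffusion limit.}
With $\hat f(\xi)=\int e^{-i\xi\cdot x}f$, set $c_\alpha=\alpha\lim_{\xi\to0}(1-\hat K(\xi))/|\xi|^\alpha$ and $\sJ_0=-c_\alpha\nabla(-\Delta)^{\alpha/2-1}$. Let $\rho_t$ solve
\begin{equation}\label{eq:heat}
\partial_t\rho+c_\alpha(-\Delta)^{\alpha/2}\rho=0
\end{equation}
with initial value $\rho_0$. This solution is smooth and positive. It is transported by the velocity $u_t=\sJ_0\rho_t/\rho_t$, whose flow we denote by $X_t$.

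\begin{assumption}[profile]\label{ass:profile}
Either $a>0$, in which case we set $\theta=0$, or $a=0$ and $\alpha>1+1/d$, in which case we set $\theta=\alpha d/(d+1)$.
\end{assumption}

For the value $\alpha=1.2$ used in ref.~\cite{Qu}, the second alternative covers every $d\ge6$.

\begin{theorem}[Deep FNA solves the fractional heat equation]\label{thm:heat}
Under Assumptions~\ref{ass:tokens} and \ref{ass:profile}, for each $T>0$ there is a constant $C$, independent of $n$, $h$ and $\beta$, with the following property. If $h\le1/C$ and
\begin{equation}\label{eq:context}
nh^d\ge h^{-\theta}\log^C(1/h),
\end{equation}
then with probability at least $1-C/n$, for all $t_l\le T$ and $\xi\in2\pi\Z^d$,
\begin{equation}\label{eq:conclusion}
|\hat\mu_l(\xi)-\hat\rho_{t_l}(\xi)|\le Ch^{2-\alpha}|\xi|^2,
\qquad
\|F_l-X_{t_l}\|_{W^{1,\infty}}\le\frac1{\log(1/h)} .
\end{equation}
The same holds at continuous depth.
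\end{theorem}

In particular, $\mu_l-\rho_{t_l}$ tends to zero in the Wasserstein distance $W_1$, uniformly over the layers. For $a>0$, $\beta=1$ and the smallest admissible bandwidth, unit diffusion time takes $n^{\alpha/d}$ layers up to logarithms.

\subsection*{Breakdown for short contexts.}
The remaining theorems hold for all $a\ge0$ and $1<\alpha<2$.

\begin{theorem}[Boundedly many neighbors do not suffice]\label{thm:fail}
Suppose that Assumption~\ref{ass:tokens} holds and that $\rho_0$ is not constant. Let $n\to\infty$ with $nh^d$ bounded. For each $T>0$ there is $c>0$ such that the solution of equation~\eqref{eq:ode} satisfies
\[
\mathbb P\Big(\sup_{t\le T}W_1(\mu_t,\rho_t)\ge c\Big)\to1 .
\]
\end{theorem}

Theorems~\ref{thm:heat} and \ref{thm:fail} together give the scaling law.

\begin{corollary}[Critical bandwidth]
Suppose that Assumption~\ref{ass:tokens} holds with $\rho_0$ nonconstant, and let $h=n^{-\gamma}$ with $\gamma>0$. For $a>0$, continuous-depth FNA converges in probability to equation~\eqref{eq:heat}, uniformly on $[0,T]$, if and only if $\gamma<1/d$. For $a=0$ and $\alpha>1+1/d$, it converges if $\gamma<\frac1d\cdot\frac{d+1}{d+1+\alpha}$ and does not converge if $\gamma\ge1/d$.
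\end{corollary}

\subsection*{Porous medium limit.}
When $nh^d\to0$, a typical input token attends almost entirely to itself. The power-law tail still couples it to the whole context, and this coupling accumulates with depth.

\begin{theorem}[Nonlinear diffusion at small bandwidth]\label{thm:pme}
Suppose that Assumption~\ref{ass:tokens} holds, and let $n\to\infty$ with $nh^{d+\alpha-2}$ bounded. Let $\varrho$ be a smooth solution on $[0,T]\times\T$ of
\begin{equation}\label{eq:pme}
\partial_t\varrho=c_\alpha\Div\big(\varrho\,\nabla(-\Delta)^{\alpha/2-1}\varrho\big),\qquad\varrho_0=\rho_0 .
\end{equation}
Then the solution of equation~\eqref{eq:ode} satisfies $\sup_{t\le T}W_1(\mu_{tK(0)/(nh^d)},\varrho_t)\to0$ in probability.
\end{theorem}

Equation~\eqref{eq:pme} is the porous medium equation with fractional pressure. On $\R^d$ it has finite speed of propagation \cite{CV}, unlike equation~\eqref{eq:heat}. All proofs are given in ``Methods''.

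\section*{Mechanisms of the transition}

This section explains the proofs informally.

\subsection*{The cost of row normalization.}
The numerator $\sJ\mu$ is the force of a regularized Riesz energy. Above the scale $h$, this energy measures fluctuations in the negative Sobolev norm $H^{\alpha/2-1}$. The denominator $\sK\mu$ responds to fluctuations in $L^2$. Comparing the two squared norms costs a factor $h^{\alpha-2}$, which is harmless in the Brownian case but diverges for $\alpha<2$. In the dilute regime the factor becomes $nh^{d+\alpha-2}$, which explains the hypothesis of Theorem~\ref{thm:pme}. Theorem~\ref{thm:heat} needs a different argument.

\subsection*{Relaxation at large scales and transport at small scales.}
We bound the total strain $\tau\sum_l\|\nabla v[\mu_l]\|_\infty$. A density fluctuation at frequency $\xi$ creates strain at the same rate $\ell(\xi)$ at which attention damps it. Its total contribution is therefore comparable to its initial amplitude, however large that rate is. Above a cutoff frequency the rate is negligible, and fluctuations are only transported. If the tokens resolve the cutoff, bounded strain ensures that they keep resolving it.

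For $a>0$ the rate decays exponentially beyond $1/h$, so the cutoff exceeds $1/h$ only by logarithms. For $a=0$ the rate at the token spacing is $h^{-\alpha}(hn^{1/d})^{-d-1}$. Requiring this to be small gives the exponent $\theta$.

\subsection*{Loss of mobility.}
The token flux is $(\mu/\sK\mu)\,\sJ\mu$, and equation~\eqref{eq:heat} corresponds to mobility $\mu/\sK\mu=1$. The total mobility of a region is a quantity studied in ecology, the similarity-sensitive diversity of order zero. A theorem of Leinster and Meckes \cite{LM} bounds it by a quadratic minimization problem. We deduce that the average mobility stays below one when there are boundedly many tokens per bandwidth cell. No information about their microscopic arrangement is needed.

\section*{Discussion}

We have shown that the fractional diffusion proposed by Qu, Ly and Gong is the true limit of deep FNA for long contexts, and that it is not the limit for short ones. To our knowledge, this is also the first convergence proof for a deterministic, equal-weight particle approximation of the fractional heat equation. The particle schemes studied in ref.~\cite{Allouch} evolve the particle weights.

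The closest earlier theorems concern ordinary diffusion. The estimates of ref.~\cite{Agazzi} are uniform in time, which ours are not. They use the resolvent identity of the Bessel kernel, and the finite-particle result is one-dimensional. The methods of refs.~\cite{CJT,CESW} allow rough data but use a second convolution that attention does not contain. Ref.~\cite{Bruno} couples tokens to a continuum model when the bandwidth shrinks sufficiently slowly, and ref.~\cite{Long} analyzes the long-context scaling of one softmax row.

Several of our tools are borrowed. Estimating each frequency block along the flow is standard for transport--diffusion equations \cite{BCD}. The use of energy dissipation in Theorem~\ref{thm:fail} is in the spirit of ref.~\cite{SS}, and the Fej\'er-kernel bound there is classical \cite{Montgomery}. Theorem~\ref{thm:pme} adapts the modulated-energy method \cite{Duerinckx,Serfaty}, with a truncation by scales as in ref.~\cite{HRS}. Its additional step is the control of the row sums.

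The results have limits. They concern periodic tokens, smooth positive densities, fixed dimension and fixed weights. Theorems~\ref{thm:fail} and \ref{thm:pme} are proved only at continuous depth. For the unrounded kernel we do not settle the range $1\ll nh^d\le h^{-\theta}$, or convergence for $\alpha\le1+1/d$. We also do not identify the limit when $nh^d$ is bounded but much larger than $h^{2-\alpha}$.

\section*{Methods}

Constants $c,C>0$ may depend on $d,\alpha,a,T$ and the limiting solution. An unmarked norm is the supremum norm, and $\ip\mu f=\int f\,d\mu$. The integral is over $\T$ for periodic $f$ and over $\R^d$ for decaying $f$.

\subsection*{Fourier symbols}
Combine the identities
\[
(1+y)^{-p}=\frac1{\Gamma(p)}\int_0^\infty r^{p-1}e^{-r(1+y)}dr,\qquad
e^{-ry}=\frac r{\sqrt\pi}\int_0^\infty s^{-1/2}e^{-r^2s-y^2/4s}ds .
\]
They express $K$ as a mixture of Gaussians:
\begin{equation}\label{eq:mixture}
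K(z)=\int_0^\infty\frac{e^{-|z|^2/4s}}{(4\pi s)^{d/2}}\,\frac{q(s)\,ds}{s^{1+\alpha/2}},\qquad
q(s)=c\,e^{-a^2/4s}\int_0^\infty r^{d+\alpha}e^{-r^2-r/\sqrt s}dr .
\end{equation}
The function $q$ increases to a limit $q_\infty$, with $q_\infty-q(s)\le Cs^{-1/2}$. For $s\le1$ we have $q(s)\asymp s^{(d+\alpha+1)/2}e^{-a^2/4s}$. Put
\[
m_j(\xi)=\int_0^\infty(s|\xi|^2)^je^{-s|\xi|^2}\frac{q(s)\,ds}{s^{1+\alpha/2}},\qquad
\ell(\xi)=2\eps^{-1}m_1(h\xi).
\]
Then $\hat K=m_0>0$. The operator $\sJ$ has symbol $-i\xi\ell(\xi)/|\xi|^2$, and $\sL=\Div\sJ$ has symbol $\ell$. The mixing measure in \eqref{eq:mixture} has mass one, and $\int_0^\infty s^{-\alpha/2}(q_\infty-q)\,ds$ is finite because $1<\alpha<2$. Hence
\begin{equation}\label{eq:consistency}
0\le\eps\ell\le2/e,\qquad 0\le c_\alpha|\xi|^\alpha-\ell(\xi)\le Ch^{2-\alpha}|\xi|^2 .
\end{equation}
For $|\xi|\le1$ we have $m_0\asymp1$, $1-m_0\le C|\xi|^\alpha$, and $m_j\asymp|\xi|^\alpha$ for $j\ge1$. For $|\xi|\ge1$ and $j\ge0$, rescaling and Laplace's method give, respectively,
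\begin{equation}\label{eq:decay}
m_j\asymp|\xi|^{-d-1}\quad(a=0),\qquad m_j\asymp|\xi|^{j-1-d/2}e^{-a|\xi|}\quad(a>0).
\end{equation}
Finally, $|\xi|^p|\nabla^pm_j|\le C\sum_{i=\max(j,1)}^{j+p}m_i$ for $p\ge1$.

\subsection*{Scales and wave packets}
Let $\Lambda=\log(1/h)$ and $\eta=\Lambda^{-C_*}$. We write $f\lesssim g$ if $f\le C\Lambda^Cg$ for all sufficiently small $h$, with $C$ independent of $C_*$ and $\beta$. Only finitely many such bounds occur. We fix $C_*$ larger than all their exponents, so that any quantity $\lesssim\eta$ below tends to zero.

Choose powers of two $k_0$ and $\Xi$ with
\[
k_0\asymp h^{-\frac{2-\alpha}{2d+8}},\qquad
\Xi\asymp\begin{cases}h^{-1}\Lambda^2,&a>0,\\ h^{-1}(\eps\eta^2)^{-1/(d+1)},&a=0,\end{cases}
\]
and set
\[
V=\frac\eta{\eps\Xi},\qquad\omega(k)=k^{1-\alpha}+\eps k .
\]
Each of $\eps\Xi$, $k_0^{1-\alpha}$ and $h^{2-\alpha}k_0^{d+4}$ is bounded by a positive power of $h$, and hence by $\eta^2$. For $\eps\Xi$ this is where Assumption~\ref{ass:profile} is used. In particular $V\ge1/\eta$.

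For $0<|\xi|=k\le C\Xi$ and each fixed $p\ge0$, the symbol estimates give
\begin{equation}\label{eq:symbols}
\begin{gathered}
k^p|\nabla^p\ell|\lesssim\ell\lesssim\frac k{\omega(k)},\qquad
k^p|\nabla^p\hat K_h|\lesssim\hat K_h\lesssim\frac{\omega(k)}k\,\ell,\\
k^p|\nabla^p(1-\hat K_h)|\lesssim\frac{\eps k}{\omega(k)} .
\end{gathered}
\end{equation}
When $a=0$ they hold for all $k$.

Let $\chi$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. For $k$ a power of two, let $P_{\le k}$ have symbol $\chi(\xi/k)$, and put $P_k=P_{\le k}-P_{\le k/2}$ and $P_{>k}=1-P_{\le k}$. On $\T$, the operator $P_{\le1}$ takes the mean. There are $O(\Lambda)$ blocks with $2\le k\le C\Xi$.

A Schwartz function $\phi$ on $\R^d$ is a \emph{$k$-packet of size $M$} if $\hat\phi$ is supported in $k/C\le|\xi|\le Ck$ and $k^p|\nabla^p\hat\phi|\lesssim M$ for $p\le d+10$. Integration by parts then gives
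\begin{equation}\label{eq:packet}
|\nabla^p\phi(z)|\lesssim Mk^{d+p}(1+k|z|)^{-d-10},\qquad p=0,1,2 .
\end{equation}
Thus a multiplier obeying these derivative bounds on an annulus has norm $\lesssim M$ on bounded functions with spectrum in a slightly smaller annulus. We use this repeatedly with \eqref{eq:symbols}. We also use Bernstein's inequality $\|f\|\le Ck^{-1}\|\nabla f\|$ for $f$ with spectrum in $|\xi|\ge k/C$. Since $\rho_t$ is smooth, its part at frequencies above $k_0/C$ is smaller than every power of $h$ in every $C^p$ norm. We call such terms negligible.

\subsection*{Estimates for one layer}
In this subsection and the next we assume that
\begin{equation}\label{eq:initial}
b:=W_\infty(\mu_0,\rho_0)\le\eta^2/\Xi=\eta\,\eps V,
\end{equation}
where $W_\infty$ is the smallest maximal displacement in a coupling. Write $\rho_j,u_j$ for $\rho_{t_j},u_{t_j}$, and set
\begin{gather*}
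w_j=\mu_j-\rho_j,\qquad\sigma_j=\sK\mu_j,\qquad v_j=v[\mu_j],\qquad e_j=v_j-u_j,\\
Y_j=\|\nabla\sJ w_j\|+\eta^2,\qquad\Gamma_l=\tau\sum_{j<l}\|e_j\|_{W^{1,\infty}} .
\end{gather*}
All layer indices satisfy $t_l\le T$. We will prove by induction that
\begin{equation}\tag{$\mathrm H_l$}\label{eq:H}
\Gamma_l\le\eta\qquad\text{and}\qquad\|P_k\mu_j\|\le V\omega(k)\quad\text{for }j\le l,\ 2\le k\le\Xi .
\end{equation}

\begin{lemma}\label{lem:layer}
Assume \eqref{eq:H}. The following hold for each $j\le l$, with the index $j$ suppressed.
\begin{enumerate}
\item[(i)] $\|F-X\|_{W^{1,\infty}}+\|\sK w\|\le C\eta$, $\sigma\ge c$, and $\mu(B(x,r))\le Cr^d$ for $r\ge1/\Xi$. Moreover, $\|\phi*w\|\lesssim\eta M$ for every $k$-packet $\phi$ of size $M$ with $k\le C\Xi$.
\item[(ii)] $\|\nabla P_{>\Xi}\sJ\mu\|\lesssim\eta^2$, $\|\nabla P_{>\Xi}\sigma\|\lesssim\eta^2\eps\Xi$ and $\|v\|\lesssim V$.
\item[(iii)] Let $1\le k\le\Xi$. If $g$ is Lipschitz, vanishes at infinity and satisfies $|\nabla g(x)|\le Gk^d(1+k|x-y|)^{-d-2}$, then $|\ip{\mu-\sigma}g|\lesssim\eps VG$.
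\item[(iv)] $\|e\|_{W^{1,\infty}}\lesssim Y$, and $(1+\|v\|)\|\nabla P_k\sigma\|\lesssim\eta Y$ for $k_0/C\le k\le C\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $i<l$ we have $\tau\|\nabla v_i\|\le C\tau+\eta<1/2$, so each of these layers is a bi-Lipschitz homeomorphism. Also $X_{t_{i+1}}=(\mathrm{id}+\tau u_i)\circ X_{t_i}+O(\tau^2)$ in $C^1$. The discrete Gronwall inequality, applied to the maps and then to their derivatives, gives $\|F-X\|_{W^{1,\infty}}\le C(\eta+\tau)\le C\eta$.

Let $\nu=F_\#\rho_0$. The change-of-variables formula and $\mu=F_\#\mu_0$ give
\begin{equation}\label{eq:nu}
\|\nu-\rho\|\le C\eta,\qquad W_\infty(\mu,\nu)\le Cb .
\end{equation}
The bound on balls follows. By \eqref{eq:packet}, $\|\phi*w\|\lesssim M(\eta+bk)\lesssim\eta M$. Since $|\nabla K|\le CK$, we also have $\|\sK w\|\le C(\eta+b/h)\le C\eta$, and so $\sigma\ge c$.

(ii) Suppose $a>0$. Summing the Fourier series with $|\hat\mu|\le1$ and \eqref{eq:decay} bounds the first two quantities by $h^{-C}e^{-c\Lambda^2}$.

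Suppose $a=0$ and $k>\Xi$. The kernel of $\nabla P_k\sJ$ is a $k$-packet of size $\eps^{-1}(hk)^{-d-1}\asymp\eta^2(\Xi/k)^{d+1}$. By (i),
\[
\int(1+\Xi|x-y|)^{-d-10}\mu(dy)\le C\Xi^{-d}.
\]
Hence $\|\nabla P_k\sJ\mu\|\lesssim\eta^2\Xi/k$, which we sum over $k$. Next, $|\nabla P_kK_h(z)|\lesssim h^{-d-1}(1+k|z|)^{-d-10}$. We sum this bound when $|z|\ge1/\Xi$ and use $\|\nabla K_h\|\le Ch^{-d-1}$ otherwise. This gives
\[
|\nabla P_{>\Xi}K_h(z)|\lesssim h^{-d-1}(1+\Xi|z|)^{-d-10}.
\]
Therefore $\|\nabla P_{>\Xi}\sigma\|\lesssim h^{-d-1}\Xi^{-d}\asymp\eta^2\eps\Xi$.

In both cases, \eqref{eq:symbols} and \eqref{eq:H} give $\|P_k\sJ\mu\|\lesssim V$ for $2\le k\le\Xi$. With the tail bound and $\sigma\ge c$, this yields $\|v\|\lesssim V$.

(iii) Write $\mu-\sigma=P_{>\Xi}(\mu-\nu)+\Div R$, where
\[
R=\nabla\Delta^{-1}\big[(1-\sK)P_{\le\Xi}\mu+P_{>\Xi}(\nu-\sigma)\big].
\]
By \eqref{eq:symbols} and \eqref{eq:H}, each dyadic block of the first part of $R$ has norm $\lesssim\eps V$. Since $\|\nu-\sigma\|\le C\eta$, the second part has norm at most $C\eta/\Xi=C\eps V$. Thus $|\ip{\Div R}g|\lesssim\eps VG$. The function $P_{>\Xi}g$ satisfies the same gradient bound as $g$, up to a constant. The coupling in \eqref{eq:nu} then gives $|\ip{\mu-\nu}{P_{>\Xi}g}|\le CbG\le C\eps VG$.

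(iv) We have
\begin{equation}\label{eq:e}
\sigma e=\sJ w-u\,\sK w+(\sJ\rho-u\,\sK\rho),
\end{equation}
and the bracket is $O(h^{2-\alpha})$ in $C^1$ by \eqref{eq:consistency}. Let $2\le k\le C\Xi$. Since $\|\sL w\|\le CY$, part (i) and \eqref{eq:symbols} give
\begin{equation}\label{eq:two}
\|\nabla P_k\sK w\|\lesssim\min\{\omega(k)Y,\ k\eta\},\qquad
\|e\|\lesssim\min\{V,\ k^{\alpha-1}\eta+Y/k\}.
\end{equation}
For the last bound we split $\sJ w$ at frequency $k$. If $k\le1/h$, then $\omega(k)\le2k^{1-\alpha}$. If $k\ge1/h$, then $V\omega(k)\le2V\eps k\le C\eta$. In either case \eqref{eq:two} implies
\begin{equation}\label{eq:product}
\|e\|\,\|\nabla P_k\sK w\|\lesssim\eta Y .
\end{equation}
Summing over $k\le\Xi$ and using (ii) for the tail, we obtain $\|\nabla\sK w\|\lesssim Y$ and $\|e\|\|\nabla\sK w\|\lesssim\eta Y$. The functions $\sJ w$ and $\sK w$ have mean zero, so their norms are also $\lesssim Y$. Equation~\eqref{eq:e} and its derivative now give $\|e\|_{W^{1,\infty}}\lesssim Y$.

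For $k_0/C\le k\le C\Xi$ we have $\omega(k)\le C\eta^2$, and $P_k\rho$ is negligible. The last claim therefore follows from \eqref{eq:two}, \eqref{eq:product} and $\|v\|\le C+\|e\|$.
\end{proof}

\subsection*{Propagation through the layers}
Put $\vartheta_i=(t_i+\eps)^{-1}$. Then $\tau\sum_{t_i\le T}\vartheta_i\le C\Lambda$, uniformly in $\beta$.

\begin{lemma}\label{lem:prop}
Assume \eqref{eq:H}, and let $N\le l+1$ satisfy $\Gamma_N\le\eta$. For $\xi\in2\pi\Z^d$ and $k_0<k\le\Xi$,
\begin{align}
|\hat w_N(\xi)|&\le Ch^{2-\alpha}|\xi|^2,\label{eq:low}\\
\|\sL P_k\mu_N\|&\lesssim\eta^2\vartheta_N+\eta\,\tau\sum_{j<N}\vartheta_{N-j}Y_j,\label{eq:strain}\\
\|P_k\mu_N\|&\lesssim V\omega(k)\Big(\eta+\tau\sum_{j<N}Y_j\Big).\label{eq:sup}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1} (single modes). Let $\xi\ne0$, $\phi=e^{-i\xi\cdot x}$ and $j<N$. Lemma~\ref{lem:layer}(ii) gives $\tau\|v_j\|\le h$. By Taylor's formula,
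\[
\hat\mu_{j+1}(\xi)=\hat\mu_j(\xi)+\tau\ip{\mu_j}{v_j\cdot\nabla\phi}+O(\tau h|\xi|^2\|v_j\|).
\]
Since $K$ has a finite first moment, replacing $\mu_j$ by $\sigma_j$ changes the pairing by at most $Ch|\xi|^2\|v_j\|_{W^{1,\infty}}$. The new pairing is $-\ell(\xi)\hat\mu_j(\xi)$, because $\sigma_jv_j=\sJ\mu_j$. As $0\le\tau\ell\le1$ and $\tau\sum_{j<N}\|v_j\|_{W^{1,\infty}}\le C$, we get
\[
|\hat\mu_N-(1-\tau\ell)^N\hat\mu_0|\le Ch|\xi|^2 .
\]
Now use $|\hat w_0|\le b|\xi|$, $|(1-\tau\ell)^N-e^{-t_N\ell}|\le C\tau\ell$ and \eqref{eq:consistency} to obtain \eqref{eq:low}.

\textbf{Step 2} (packets carried by the network). Let $\psi$ be the kernel of either $P_k$ or $\sL P_k$, and fix $y\in\R^d$. Set
\[
y_j=F_j(F_N^{-1}y),\qquad S_j=I+\tau\nabla u_j(y_j).
\]
Starting from $\psi_N=\psi$, define backwards
\[
\phi_j(z)=\psi_{j+1}(S_jz),\qquad\psi_j=(1-\tau\sL)\phi_j .
\]
With $\xi_j=\xi$ and $\xi_{i+1}=S_i^{-\top}\xi_i$, we have
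\[
\hat\phi_j(\xi)=\Big(\prod_{j\le i<N}\det S_i\Big)^{-1}\hat\psi(\xi_N)\,\Pi(\xi),\qquad
\Pi(\xi)=\prod_{j<i<N}\big(1-\tau\ell(\xi_i)\big).
\]
The determinant factor is bounded, and $|\xi_i|\le e^{C\tau|i-i'|}|\xi_{i'}|$. Thus $\hat\phi_j$ is supported where $|\xi|\asymp k$. Let $\Sigma=\tau\sum_{j<i<N}\ell(\xi_i)$. Differentiating $\log\Pi$ and using $\tau\ell\le2/e$ and \eqref{eq:symbols}, we find on this annulus that
\begin{equation}\label{eq:Pi}
k^p|\nabla^p\Pi|\lesssim(1+\Sigma)^pe^{-\Sigma}\lesssim e^{-\Sigma/2}.
\end{equation}
The symbol $\ell$ is radial, so \eqref{eq:symbols} also gives $\ell(\xi_i)\asymp\ell(\xi_{i'})$ when $\tau|i-i'|\le\Lambda^{-C}$. Keep only the terms of $\Sigma$ within this time of either endpoint. Since $t_N-t_j\le T$ and $\eps\ell\le1$, this shows that $(t_N-t_j+\eps)(\ell(\xi_j)+\ell(\xi_N))\lesssim1+\Sigma$. Hence
\begin{equation}\label{eq:gain}
\big(\ell(\xi_j)+\ell(\xi_N)\big)e^{-\Sigma/2}\lesssim\vartheta_{N-j}.
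\end{equation}
Consequently $\phi_j$ and $\psi_j$ are $k$-packets of size $M_j$, where $M_j=1$ for the kernel of $P_k$ and $M_j=\vartheta_{N-j}$ for the kernel of $\sL P_k$.

\textbf{Step 3} (error in one layer). At layer $j$, test functions are evaluated at $z=x-y_j$. Put
\[
\bar v_j=v_j(y_j)+\nabla u_j(y_j)z,\qquad f=v_j-\bar v_j .
\]
Then $x+\tau v_j(x)-y_{j+1}=S_jz+\tau f$, and therefore
\[
\ip{\mu_{j+1}}{\psi_{j+1}}=\int\phi_j(z+\tau S_j^{-1}f)\,d\mu_j
=\ip{\mu_j}{\phi_j}+\tau\ip{\mu_j}{f\cdot\nabla\phi_j}+R_j,
\]
which defines $R_j$. Since $\ip{\sigma_j}{v_j\cdot\nabla\phi_j}=-\ip{\mu_j}{\sL\phi_j}$, this becomes
\begin{equation}\label{eq:step}
\ip{\mu_{j+1}}{\psi_{j+1}}-\ip{\mu_j}{\psi_j}
=\tau\ip{\mu_j-\sigma_j}{f\cdot\nabla\phi_j}+R_j-\tau\ip{\sigma_j}{\bar v_j\cdot\nabla\phi_j}.
\end{equation}
We have $f(y_j)=0$ and $\nabla f=\nabla e_j+\nabla u_j-\nabla u_j(y_j)$. Lemma~\ref{lem:layer} and $1/k\le\eta^2\le Y_j$ give
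\[
|\nabla f|\lesssim Y_j(1+k|z|),\qquad
|f|\lesssim\min\{Y_j|z|,\,V\}\,(1+k|z|).
\]
By \eqref{eq:packet} and Lemma~\ref{lem:layer}(iii), the first term on the right of \eqref{eq:step} is $\lesssim\tau\eps VkM_jY_j$ in absolute value.

Since $\Gamma_N\le\eta$, we have $|\tau S_j^{-1}f|\le|z|/2$. So \eqref{eq:packet} applies along the whole segment in Taylor's formula. Use $S_j^{-1}=I+O(\tau)$, both bounds on $|f|$, and the bound on balls in Lemma~\ref{lem:layer}(i). The result is
\[
|R_j|\lesssim\tau^2M_jY_j(1+Vk)\lesssim\tau\eps VkM_jY_j .
\]
At the input layer, $\ip{\rho_0}{\psi_0}$ is negligible, so \eqref{eq:initial} gives $|\ip{\mu_0}{\psi_0}|\lesssim\eta\eps VkM_0$. Summing \eqref{eq:step} yields
\begin{equation}\label{eq:duhamel}
|\psi*\mu_N(y)|\lesssim\eps Vk\Big(\eta M_0+\tau\sum_{j<N}M_jY_j\Big)+\tau\sum_{j<N}|\ip{\sigma_j}{\bar v_j\cdot\nabla\phi_j}| .
\end{equation}

\textbf{Step 4} (the row sums). Take $\psi$ to be the kernel of $\sL P_k$. The function $\bar v_j\cdot\nabla\phi_j$ has spectrum in $|\xi|\asymp k$ and $L^1$ norm $\lesssim M_jk(1+\|v_j\|)$. Bernstein's inequality and Lemma~\ref{lem:layer}(iv) give $|\ip{\sigma_j}{\bar v_j\cdot\nabla\phi_j}|\lesssim\eta M_jY_j$. Since $\eps Vk\le\eta$, equation~\eqref{eq:duhamel} proves \eqref{eq:strain}.

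Now take $\psi$ to be the kernel of $P_k$. By \eqref{eq:symbols}, \eqref{eq:Pi} and \eqref{eq:gain}, the Fourier transform of $\sK(\bar v_j\cdot\nabla\phi_j)$ and its scaled derivatives are
\[
\lesssim Vk\hat K_h\,e^{-\Sigma/2}\lesssim V\omega(k)\,\ell\,e^{-\Sigma/2}\lesssim V\omega(k)\vartheta_{N-j}.
\]
So this function is a $k$-packet of size $V\omega(k)\vartheta_{N-j}$. Its pairing with $\rho_j$ is negligible. Lemma~\ref{lem:layer}(i) therefore gives
\[
|\ip{\sigma_j}{\bar v_j\cdot\nabla\phi_j}|=|\ip{\mu_j}{\sK(\bar v_j\cdot\nabla\phi_j)}|\lesssim\eta V\omega(k)\vartheta_{N-j}.
\]
Since $\eps k\le\omega(k)$, equation~\eqref{eq:duhamel} proves \eqref{eq:sup}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
We use the following matching theorem \cite[Theorem 1.1]{GTS}. For $n$ independent samples from a density bounded above and away from zero on $(0,1)^d$, $d\ge2$, the $W_\infty$ distance between the empirical measure and the density is at most $Cn^{-1/d}(\log n)^{3/4}$ with probability at least $1-C/n$. If the exponent in \eqref{eq:context} is large enough, this event implies \eqref{eq:initial}. The rest of the proof is deterministic.

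We have $\|P_k\mu_0\|\le C(k^{-2}+bk)\le C\eta V\omega(k)$, so $(\mathrm H_0)$ holds. Assume \eqref{eq:H}, and let $N\le l$. Split $\nabla\sJ w_N$ at the frequencies $k_0$ and $\Xi$. By \eqref{eq:low}, the low part is at most $Ch^{2-\alpha}k_0^{d+4}\le C\eta^2$. Lemma~\ref{lem:layer}(ii) controls the high part. For the middle part we use $\nabla\sJ=\nabla^2\Delta^{-1}\sL$ and \eqref{eq:strain}. Altogether,
\[
Y_N\lesssim\eta^2(1+\vartheta_N)+\eta\,\tau\sum_{j<N}\vartheta_{N-j}Y_j .
\]
Summing over $N\le l$ gives $\tau\sum_{N\le l}Y_N\lesssim\eta^2+\eta\,\tau\sum_{N\le l}Y_N$. The last term can be absorbed. By Lemma~\ref{lem:layer}(iv),
\[
\Gamma_{l+1}\lesssim\tau\sum_{N\le l}Y_N\lesssim\eta^2,
\]
so $\Gamma_{l+1}\le\eta$.

Lemma~\ref{lem:prop} now applies with $N=l+1$. For $k_0<k\le\Xi$, \eqref{eq:sup} gives $\|P_k\mu_{l+1}\|\lesssim\eta V\omega(k)$. For $2\le k\le k_0$, \eqref{eq:low} gives $\|P_k\mu_{l+1}\|\le Ck^{-2}\le C\eta V\omega(k)$. Both bounds are at most $V\omega(k)$ for small $h$. This proves $(\mathrm H_{l+1})$.

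The estimates \eqref{eq:conclusion} follow from \eqref{eq:low} and Lemma~\ref{lem:layer}(i). For fixed $n$ and $h$, the velocity is Lipschitz in the query and in the token positions. The Euler scheme \eqref{eq:layer} therefore converges uniformly to \eqref{eq:ode} as $\beta\to0$, and both estimates pass to the limit.
\end{proof}

\subsection*{Interaction energy}
From now on depth is continuous, $n\to\infty$ and $h\to0$. Let $p_s$ be the heat kernel of $\T$. Put $g_h(s)=2s^{-\alpha/2}q(s/h^2)$ and $g_0(s)=2q_\infty s^{-\alpha/2}$, and define
\[
G_h=\int_0^\infty(p_s-1)\,g_h(s)\,ds\qquad(h\ge0).
\]
Comparing Fourier coefficients shows that $\sJ\mu=-\nabla G_h*\mu$ and $\sJ_0\rho=-\nabla G_0*\rho$, with convolution on $\T$. For $h>0$, the function $G_h$ is even and $C^1$, so $\nabla G_h(0)=0$. For $0<r\le1$ let
\[
H_r=\int_0^\infty(p_s-1)\min(1,s/r)^d\,g_0\,ds,\qquad
D_r=\int_0^rp_s\big(1-(s/r)^d\big)g_h\,ds .
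\]
Then $\hat H_r\ge0$, $D_r\ge0$ and $\int D_r\le Cr^{1-\alpha/2}$. By dominated convergence, $G_h=H_r+D_r-\int D_r+o(1)$ in $C^1$. Here and below, $o(1)$ is taken at fixed $r$ and is uniform over configurations.

For a bounded probability density $f$, write $w=\mu-f$ and
\[
\mathcal E(\mu,f)=\ip w{G_h*w}-\frac{G_h(0)}n,\qquad
\mathcal D_r=\frac1{n^2}\sum_{i\ne j}D_r(x_i-x_j).
\]
Expanding the quadratic form gives
\begin{equation}\label{eq:split}
\mathcal E(\mu,f)=\ip w{H_r*w}+\mathcal D_r+O(\|f\|\,r^{1-\alpha/2})+o(1),
\end{equation}
and the first two terms on the right are nonnegative. For the input tokens, $\mathbb E\mathcal D_r\le Cr^{1-\alpha/2}$. Let $n\to\infty$ and then $r\to0$. It follows that, in probability,
\begin{equation}\label{eq:E0}
\mathcal E(\mu_0,\rho_0)\to0,\qquad\mathcal E(\mu_0,1)\to\ip{\rho_0}{G_0*\rho_0}.
\end{equation}
Similarly, if $\mu$ converges weakly to a smooth density $\rho$, then
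\begin{equation}\label{eq:lsc}
\liminf\mathcal E(\mu,1)\ge\ip\rho{G_0*\rho}.
\end{equation}

\subsection*{Mobility with boundedly many neighbors}
In this subsection, $\sigma_i=\sK\mu(x_i)$ is the row sum of token $i$.

\begin{lemma}\label{lem:mobility}
Given $C_0,\lambda<\infty$, there is $c>0$ with the following property. Let $Q$ be a cube of fixed side $r\le1/2$. If $n$ is large enough, $nh^d\le\lambda$ and $\mu(Q)\le C_0|Q|$, then
\[
\frac1n\sum_{x_i\in Q}\frac1{\sigma_i}\le(1-c)|Q| .
\]
\end{lemma}

\begin{proof}
Let $Z$ be a symmetric matrix with nonnegative entries and positive diagonal. Leinster and Meckes \cite[Theorem 6.1]{LM} proved that the diversities of orders $0$ and $2$, namely $\sum_{i:\pi_i>0}\pi_i/(Z\pi)_i$ and $1/(\pi^\top Z\pi)$, have the same supremum over probability vectors $\pi$. Take $Z_{ij}=K_h(x_i-x_j)$ for the tokens in $Q$, and evaluate the first diversity at the uniform vector. This gives
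\[
\frac1n\sum_{x_i\in Q}\frac1{\sigma_i}\le\sum_i\frac1{\sum_jZ_{ij}}\le\frac1{\min_\pi\pi^\top Z\pi}.
\]
Fix $\delta>0$ and periodize $K_h$ with period $r'=(1+\delta)r$. This changes the entries of $Z$ by $O_{r,\delta}(h^\alpha)$. With $\hat\pi(m)=\sum_i\pi_i\exp(-2\boldsymbol\pi\mathrm i\,m\cdot x_i/r')$, where $\boldsymbol\pi$ denotes the circle constant, Poisson summation gives
\[
\pi^\top Z\pi=(r')^{-d}\sum_{m\in\Z^d}\hat K(2\boldsymbol\pi hm/r')\,|\hat\pi(m)|^2+o(1).
\]
Let $R=\lceil r(2C_0n)^{1/d}\rceil$. The $d$-dimensional Fej\'er kernel with frequencies $|m|_\infty<R$ is nonnegative, has coefficients in $[0,1]$, and equals $R^d$ at the origin. Hence
\[
\sum_{|m|_\infty<R}|\hat\pi(m)|^2\ge R^d\sum_i\pi_i^2\ge\frac{R^d}{C_0nr^d}\ge2 .
\]
The term $m=0$ equals $1$. For all these $m$, the argument of $\hat K$ has length at most $C(C_0\lambda)^{1/d}$, so $\hat K\ge c_1>0$ there, with $c_1$ independent of $r$ and $\delta$. Since $\hat K>0$ everywhere,
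\[
\pi^\top Z\pi\ge(1+c_1)(1+\delta)^{-d}|Q|^{-1}-o(1).
\]
Choose $\delta$ small in terms of $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Suppose that the conclusion fails. By \eqref{eq:E0}, along a subsequence we can choose input configurations such that
\[
\sup_{t\le T}W_1(\mu_t,\rho_t)\to0,\qquad\mathcal E(\mu_0,1)\to\ip{\rho_0}{G_0*\rho_0}.
\]
Let $U_t=G_0*\rho_t$ and $I=\int_0^T\!\int|\nabla U_t|^2$. Then $I>0$, since $\rho_0$ is not constant. Equation~\eqref{eq:heat} reads $\partial_t\rho=\Delta U$, so $\ip{\rho_0}{U_0}-\ip{\rho_T}{U_T}=2I$. Along \eqref{eq:ode},
\[
\frac d{dt}\mathcal E(\mu_t,1)=-\frac2n\sum_i\sigma_i|\dot x_i|^2 .
\]
Together with \eqref{eq:lsc} at time $T$, this gives
\begin{equation}\label{eq:a}
\limsup\int_0^T\frac1n\sum_i\sigma_i|\dot x_i|^2\,dt\le I .
\end{equation}
Next, the convergence of $\mu_t$ implies
\begin{equation}\label{eq:b}
\int_0^T\frac1n\sum_i\nabla U_t(x_i)\cdot\dot x_i\,dt
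=\Big[\ip{\mu_t}{U_t}\Big]_0^T-\int_0^T\ip{\mu_t}{\partial_tU_t}\,dt\ \longrightarrow\ -I .
\end{equation}
Partition $\T$ into cubes of side $r$. For large $n$, all cubes and all $t\le T$ satisfy $\mu_t(Q)\le2\|\rho_0\||Q|$. Apply Lemma~\ref{lem:mobility} to each cube, and then let $r\to0$. We obtain
\begin{equation}\label{eq:c}
\limsup\int_0^T\frac1n\sum_i\frac{|\nabla U_t(x_i)|^2}{\sigma_i}\,dt\le(1-c)I .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:a}--\eqref{eq:c} give $I^2\le(1-c)I^2$, a contradiction.
\end{proof}

\subsection*{Convergence to the porous medium equation}

\begin{proof}[Proof of Theorem~\ref{thm:pme}]
In the rescaled time, $\dot x_i=\sJ\mu(x_i)/Z_i$, where $Z_i=nh^d\,\sK\mu(x_i)/K(0)\ge1$. Put $u=\sJ_0\varrho$, $w=\mu-\varrho$ and $\mathcal E=\mathcal E(\mu,\varrho)$. Since $\partial_t\varrho+\Div(\varrho u)=0$, differentiation gives
\begin{equation}\label{eq:modulated}
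\dot{\mathcal E}=\iint\big(u(x)-u(y)\big)\cdot\nabla G_h(x-y)\,dw(x)\,dw(y)
-\frac2n\sum_i\frac{\sJ w\cdot(\sJ w+\sJ\varrho-Z_iu)}{Z_i}(x_i).
\end{equation}
Fix $r\le1/4$, and let $|z|$ denote distance to the origin in $\T$. Constants without a subscript do not depend on $r$.

\textbf{Row sums.} We have $\sJ\varrho\to u$ uniformly. Completing the square therefore bounds the last term of \eqref{eq:modulated}, with its sign, by
\[
\frac1{2n}\sum_i\frac{|\sJ\varrho-Z_iu|^2(x_i)}{Z_i}\le\frac Cn\sum_i(Z_i-1)+o(1).
\]
The periodization $K_h^{\rm per}$ of $K_h$ is at most $Ch^\alpha(h+|z|)^{-d-\alpha}$. If $h+|z|\le\sqrt r/2$, the range $1\le s/(h+|z|)^2\le2$ in the definition of $D_r$ gives $D_r(z)\ge c(h+|z|)^{2-d-\alpha}$. Hence $K_h^{\rm per}\le Ch^{\alpha-2}D_r+C_rh^\alpha$ everywhere. The periodic copies of $x_i$ contribute $O(h^{d+\alpha})$ to $Z_i$. Thus
\[
\frac1n\sum_i(Z_i-1)\le Cnh^{d+\alpha-2}(\mathcal D_r+C_rh^2)\le C\mathcal D_r+o(1).
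\]

\textbf{Short scales.} In the double integral we may replace $G_h$ by $D_r+H_r$ at a cost $o(1)$. We have $|z||\nabla p_s(z)|\le Cp_{2s}(z)$, and $q$ is increasing. Hence $|z||\nabla D_r|\le CD_{4r}$. The terms $i=j$ vanish, so $D_r$ contributes at most $C\mathcal D_{4r}+Cr^{1-\alpha/2}$.

\textbf{Long scales.} The radial function
\[
\hat H_r(\xi)=2q_\infty|\xi|^{\alpha-2}\int_0^\infty s^{-\alpha/2}e^{-s}\min\Big(1,\frac s{r|\xi|^2}\Big)^dds
\]
satisfies $|\xi||\nabla\hat H_r|\le C\hat H_r$. For nonzero $\xi,\zeta\in2\pi\Z^d$ it follows that
\[
|\xi\hat H_r(\xi)-\zeta\hat H_r(\zeta)|\le C|\xi-\zeta|^C\big(\hat H_r(\xi)\hat H_r(\zeta)\big)^{1/2}.
\]
When $|\xi-\zeta|\le|\xi|/2$, this is the mean value theorem. Otherwise $1\le|\xi|,|\zeta|\le3|\xi-\zeta|$, and the ratio of the two values of $\hat H_r$ is bounded by a power of $|\xi-\zeta|$. Since $\hat w(0)=0$ and $\hat u$ decays rapidly, Young's inequality bounds the contribution of $H_r$ by
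\[
\sum_{\xi,\zeta}|\hat u(\xi-\zeta)|\,|\xi\hat H_r(\xi)-\zeta\hat H_r(\zeta)|\,|\hat w(\xi)||\hat w(\zeta)|\le C\ip w{H_r*w}.
\]

Combine the three estimates with \eqref{eq:split} at the scales $r$ and $4r$. This gives $\dot{\mathcal E}\le C\mathcal E+C'r^{1-\alpha/2}+o(1)$. For $r\le1$ we have $\hat H_1\le\hat H_r$. Gronwall's inequality and \eqref{eq:split} therefore yield
\[
\sup_{t\le T}\ip{w_t}{H_1*w_t}\le C|\mathcal E(\mu_0,\rho_0)|+Cr^{1-\alpha/2}+o(1).
\]
By \eqref{eq:E0}, and since $r$ is arbitrary, the left side tends to zero in probability. As $\hat H_1(\xi)>0$ for $\xi\ne0$, each Fourier coefficient of $w_t$ tends to zero uniformly in $t$. On the compact space $\T$, this implies uniform convergence in $W_1$.
\end{proof}

\end{document}
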